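\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{Ellipsoidal Clipping Makes AdaGrad Optimal\\ for Every Gradient Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
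Norm, coordinate-wise and layer-wise clipping project the stochastic gradient onto a ball, a box and a product of balls. We determine which set should be used. Let $P$ be any symmetric distribution with a finite mean, and let the law of each stochastic gradient be at most $2P$. We find the minimax high-probability error of convex optimization over any product of balls, up to absolute constants, for every $P$, dimension, budget and confidence level. At constant confidence it is attained by \alg{AdaGrad} with gradients projected onto one ellipsoid, which solves a concave maximization problem. If only the directional moments of order $\alpha\in(1,2]$ are bounded, by a matrix $\Sigma$, the ellipsoid is explicit, and $\tr\Sigma^{\alpha/(2\alpha-2)}$ takes the place of the total variance in the complexity. The shape matters. On a quadratic problem, \alg{Adam} and \alg{AdaGrad} with any of the three standard clipping rules and any tuning lose a factor of order $d^{(2-\alpha)/\alpha}$ in the number of oracle calls. No method can avoid this loss by learning the shape from the gradients. We also give a non-convex upper bound.
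\end{abstract}

\section{Introduction}

Gradient clipping is the usual protection against heavy-tailed noise \citep{zhang2020,gorbunov2020,sadiev2023}. \citet{chezhegov2025} asked whether the adaptive stepsizes of \alg{AdaGrad} \citep{streeter2010,duchi2011} and \alg{Adam} \citep{kingma2015} make it redundant. They proved that the complexity of \alg{AdaGrad}, and of \alg{Adam} with the standard theoretical choice of $\beta_2$, grows as a power of the inverse failure probability. They also proved that clipping makes this dependence polylogarithmic.

Three different operators appear in their paper. The main theorems clip the norm, an appendix clips each coordinate, and the main fine-tuning experiments clip each layer. A footnote explains that the last two tend to work better in fine-tuning than the first. Lower bounds that describe the noise by one or two scalar moments cannot decide between these operators, nor tell whether some other operator is better than all three. This leads to two questions:
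\begin{gather*}
\textit{Given the distribution of the stochastic gradients, onto which set should they be clipped?}\\
\textit{Can an adaptive method compensate for the wrong choice?}
\end{gather*}
We show that an ellipsoid is always optimal, and that the answer to the second question is no.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Negative result for \alg{Clip-Adam} and \alg{Clip-AdaGrad}.} With norm, layer-wise or coordinate-wise clipping, these methods can lose a factor $d^{(2-\alpha)/\alpha}$ in oracle complexity, whatever their hyperparameters. So can every method that is not told the orientation of the noise (Theorem~\ref{thm:failure}).

\item \textbf{Optimal clipping for every distribution.} We characterize the minimax high-probability error for every reference distribution with a finite mean, on balls, boxes and products of balls. The constants are absolute and there are no lower-order terms. \alg{AdaGrad} with ellipsoidal clipping attains this error up to a factor $O(\sqrt{\ln(1/\delta)})$, and another update rule applied to ellipsoidally clipped gradients removes this factor (Theorem~\ref{thm:envelope}).

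\item \textbf{Explicit rates without a variance.} Under a matrix bound on the directional $\alpha$-th moments, we obtain matching upper and lower bounds for the noise terms in the convex case. They are governed by a Schatten norm (Theorem~\ref{thm:moments}). The same norm governs our non-convex upper bound (Theorem~\ref{thm:nonconvex}).
\end{itemize}

\subsection{Preliminaries}

Except in Theorem~\ref{thm:nonconvex}, we minimize a convex function $f$ over
\[
Q=\{x\in\R^d:\ \norm{x^{(l)}}\le R_l,\ l=1,\dots,J\},
\]
where $x^{(1)},\dots,x^{(J)}$ are the blocks of a partition of the coordinates and $R_l>0$. One block gives the ball $B_R(0)$, blocks of size one give a box, and in general the blocks can be layers. At a query point $x$ the oracle returns a vector $g$ whose conditional mean given the past is a fixed subgradient $\nabla f(x)$. The law of $g$ may depend on the whole past.

\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm g_*=\max_{x\in Q}\ev{g,x}=\sum_lR_l\norm{g^{(l)}}$. The point $x^*$ is a minimizer, $n$ is the number of oracle calls, $\delta\in(0,1/10]$ is the failure probability, and
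\[
k=\ln(1/\delta),\qquad p=\frac{\alpha}{\alpha-1}\ge2 .
\]
The constants $c,C>0$ are absolute, and $C_\alpha$ depends only on $\alpha$. For a class of problems, the \emph{minimax error} $\Err_{n,\delta}$ is the infimum of the $\eps$ with the following property: some method makes $n$ calls and, on every problem in the class, returns $\hat x\in Q$ with $\PP\{f(\hat x)-f(x^*)\le\eps\}\ge1-\delta$. Methods may be randomized and may know the class.

\paragraph{Assumptions.} We use two models separately. The first requires no moment beyond the mean.

\begin{assumption}\label{asm:envelope}
$P$ is a symmetric probability distribution on $\R^d$, and $\zeta\sim P$ has $\E\norm\zeta<\infty$. Every oracle answer satisfies $\PP\{g\in A\mid\text{past}\}\le2P(A)$ for all Borel sets $A$.
\end{assumption}

For example, consider a linear model with feature vector $a$ and a convex $1$-Lipschitz loss. Rounding the derivative of the loss to $\pm1$ at random, without bias, gives an oracle that returns $\pm a$. It satisfies the assumption with $P$ the symmetrized law of $a$, whatever the labels are.

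\begin{assumption}\label{asm:moments}
There are $\alpha\in(1,2]$ and a nonzero matrix $\Sigma\succeq0$ such that the noise $\xi=g-\nabla f(x)$ satisfies
\begin{equation}\label{eq:moments}
\E\big[|\ev{u,\xi}|^\alpha\mid\text{past}\big]\le(u^\top\Sigma u)^{\alpha/2}\qquad\text{for all }u\in\R^d .
\end{equation}
We put $\sigma_\star=(\tr\Sigma^{p/2})^{1/p}$, the Schatten $p$-norm of $\Sigma^{1/2}$.
\end{assumption}

For $\alpha=2$ this is a bound on the covariance matrix. For $\alpha<2$ the variance may be infinite.

\subsection{Related Work}

\paragraph{High-probability convergence.} Truncated and clipped gradient methods under a moment bound on $\norm\xi$ are analyzed by \citet{nazin2019,gorbunov2020,sadiev2023,nguyen2023}. The closest optimization results use two scalars: a bound $\sigma_{\rm l}$ on the $L_\alpha$-norm of $\norm\xi$ and a bound $\sigma_{\rm s}$ on that of every unit projection. Building on \citet{das2024}, \citet{liu2025} shows that the leading term in the complexity of \alg{Clip-SGD} is then $\sigma_{\rm s}^{p-2}\sigma_{\rm l}^2(R/\eps)^p$ at constant confidence, and proves a matching lower bound in expectation. \citet{zhang2026} obtain sharp high-probability rates in that model. Their online procedure separates a directional moment from a total second moment created by preprocessing. Our Lemma~\ref{lem:weights} plays the same role, and we do not claim this separation as new.

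\paragraph{Adaptive methods and clipping rules.} \citet{liu2026} studies unclipped \alg{AdaGrad} under heavy tails. \citet{mazumder2026} show that anisotropic noise can distort its preconditioner and that clipping repairs this. Coordinate-wise thresholds are analyzed by \citet{zhang2020}, coordinate-wise stabilizers for \alg{Adam} by \citet{kim2026}, and spectral clipping by \citet{yukhimchuk2026}. In differential privacy, anisotropic clipping and optimal ellipsoids appear in \citet{pichapati2019} and \citet{nikolov2024}.

\paragraph{Mean estimation.} \citet{lugosi2019} obtain the optimal rate under \eqref{eq:moments} for $\alpha=2$, and \citet{cherapanamjeri2022} obtain it for $\Sigma=I$. The rate in Theorem~\ref{thm:moments} reduces to theirs in these two cases. In dimension one, \citet{dang2023} prove distribution-specific bounds using perturbations with density ratio at most two. A bounded density ratio is also the standard model in smoothed online learning \citep{haghtalab2021}.

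\paragraph{Techniques.} The duality in Lemma~\ref{lem:ellipsoid} is related to the little Grothendieck theorem \citep{pisier2012}. Lemma~\ref{lem:explicit} expands a spectral multiplier in imaginary powers, as in \citet{cowling1983}. Lemma~\ref{lem:weights} uses the Gaussian smoothing of \citet{catoni2017}. Lemma~\ref{lem:lower} combines a Bayesian Cram\'er--Rao argument \citep{gill1995} with the exchange of minimum and maximum used for quadratically convex sets by \citet{donoho1990} and \citet{levy2019}.

\section{Failure of \alg{Clip-Adam} and \alg{Clip-AdaGrad} with Standard Clipping}\label{sec:failure}

Each query of a method, and its output, is a function of the earlier oracle answers and a random seed. Call the method \emph{sign-equivariant} if multiplying all answers by $\diag(v)$, $v\in\{\pm1\}^d$, multiplies all queries and the output by $\diag(v)$.

Started at the origin, \alg{SGD}, \alg{AdaGrad} and \alg{Adam} have this property, and so do their scalar and delayed versions. It is preserved by momentum, averaging, projection onto a centered ball, and any combination of norm, layer-wise and coordinate-wise clipping. The hyperparameters may differ between coordinates and between steps. In this section the iterates need not stay in a bounded set.

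\begin{theorem}\label{thm:failure}
Let $\alpha\in(1,2]$, $R>0$, $n\ge d^{2/\alpha}$ and $\Sigma=4(I+d^{2/p-1}\mathbf 1\mathbf 1^\top)$. There are a function $f(x)=\frac L2\norm{x-x^*}^2$ with $\norm{x^*}=R$ and $LR\le1$, and an oracle with additive i.i.d.\ noise satisfying Assumption~\ref{asm:moments}, such that the output of every sign-equivariant method after $n$ calls satisfies
\begin{equation}\label{eq:failure}
\PP\Big\{f(\hat x)-f(x^*)\ge\frac R{22}\Big(\frac{d^{2/\alpha}}n\Big)^{1/p}\Big\}\ge\frac14 .
\end{equation}
For an arbitrary method, \eqref{eq:failure} holds on at least one of the $2^d$ problems obtained from this one by reflecting coordinates.
\end{theorem}

\begin{proof}[Sketch of the proof]
All information about $x^*$ comes from rare outliers. Each is a large multiple of $d^{1/p-1/2}\mathbf 1+z$, where $z$ is standard Gaussian. The expected number of outliers in $n$ calls is $d^{1-2/p}/64$, which is too small to reveal the signs of their mean. A sign-equivariant method cannot have these signs built in. The full proof is in Appendix~\ref{app:failure}.
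\end{proof}

\paragraph{Size of the loss.} For this $\Sigma$ we have $\sigma_\star\le5d^{1/p}$ and $\tr\Sigma\le8d$. By Theorem~\ref{thm:moments} below, for $n\ge6dk$, ellipsoidal clipping has error at most $C_\alpha R(dk/n)^{1/p}$ on \emph{every} convex objective with $\norm{\nabla f}\le2$ on $B_R(0)$ and noise satisfying \eqref{eq:moments}. At constant confidence, it therefore needs order $d(R/\eps)^p$ calls, whereas the standard rules need order $d^{2/\alpha}(R/\eps)^p$.

\paragraph{Adaptivity does not help.} The last statement of the theorem covers every scheme that estimates the geometry of the noise during the run. The loss persists as $n\to\infty$, because the hard noise depends on $n$ and its number of informative outliers does not grow.

\section{New Upper Bounds and Their Optimality}\label{sec:upper}

\paragraph{Methods.} For $S\succeq0$, let $\cE_S=S^{1/2}B_1(0)$, and let $\clip_S$ be the Euclidean projection onto this ellipsoid. The choice $S=\lambda^2I$ is norm clipping. Define
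\[
h_S(x)=\max_{y\in\cE_S}\big(2\ev{x,y}-\norm y^2\big)=\norm x^2-\operatorname{dist}(x,\cE_S)^2 .
\]
For an integrable random vector $X$, in any dimension, and a real $m>0$, put
\begin{equation}\label{eq:rho}
\rho_m(X)^2=\max_{S\succeq0}\Big\{\frac{\E h_S(X)}{m}-\frac{\tr S}{m^2}\Big\}.
\end{equation}
A maximizer is a least-squares fit of an ellipsoid to $X$ with a trace penalty. The problem is concave, because $h_S(x)=\min_z\{\norm{x-z}^2+2\sqrt{z^\top Sz}\}$.

For $r\in(0,1]^J$ with $\sum_lr_l^2=1$, let $D_r$ multiply block $l$ by $R_l/r_l$. Under Assumption~\ref{asm:envelope}, define
\[
\rho_m^Q=\inf_r\rho_m(D_r\zeta),\qquad \omega_m^Q=\sup_{x\in Q}\rho_m(\ev{x,\zeta}).
\]
For the ball, $\rho_m^Q=R\rho_m(\zeta)$. Under Assumption~\ref{asm:moments}, we use the explicit ellipsoid
\begin{equation}\label{eq:explicit}
S(\Sigma,m,\eps)=m\eps^2\Big(I+\frac{\Sigma^{p/2}}{\eps^p}\Big),\qquad m\ge\cN(\Sigma,\eps):=1+\frac{\tr\Sigma}{\eps^2}+\frac{\tr\Sigma^{p/2}}{\eps^p}.
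\end{equation}

\begin{algorithm}[t]
\caption{\alg{AdaGrad} with ellipsoidal clipping}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE number of rounds $N$, matrix $S$, weights $r$ (Option I) or radius $\Gamma$ (Option II)
\STATE $x_1=0$
\FOR{$t=1,\dots,N$}
\STATE Option I: get $g_t$ at $x_t$ and set $y_t=D_r^{-1}\clip_S(D_rg_t)$
\STATE Option II: get $g_t'$ and then $g_t$ at $x_t$, and set $y_t=\mathbb I\{\norm{g_t'}\le\Gamma\}\big(g_t'+\clip_S(g_t-g_t')\big)$
\STATE for each block $l$, set $b_{t,l}=\big(\sum_{s\le t}\norm{y_s^{(l)}}^2\big)^{1/2}$ and
$x_{t+1}^{(l)}=\operatorname{proj}_{B_{R_l}(0)}\big(x_t^{(l)}-\sqrt2R_l\,y_t^{(l)}/b_{t,l}\big)$, with $0/0=0$
\ENDFOR
\STATE return $\bar x=\frac1N\sum_{t=1}^Nx_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is \alg{AdaGrad-Norm} on a ball and coordinate-wise \alg{AdaGrad} on a box, without delay. Option II is for Assumption~\ref{asm:moments}, where the true gradient need not fit into the ellipsoid. It clips around a rough estimate of the gradient, in the spirit of \citet{nazin2019}.

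\paragraph{Convergence results.} Our main theorem holds for every distribution.

\begin{theorem}[Convex Case: Arbitrary Distribution]\label{thm:envelope}
For every $P$, every product of balls $Q$, every $n\ge1$ and every $\delta\in(0,1/10]$, the class of convex problems satisfying Assumption~\ref{asm:envelope} has
\[
c\big(\rho_n^Q+\omega_{n/k}^Q\big)\le\Err_{n,\delta}\le C\big(\rho_n^Q+\omega_{n/k}^Q\big).
\]
The lower bound holds already for linear objectives and i.i.d.\ oracle answers.

Moreover, fix $r$ and let $S$ maximize \eqref{eq:rho} for $X=D_r\zeta$ and $m=n/k$. Then Algorithm~\ref{alg:main} with Option I and $N=n$ satisfies, with probability at least $1-\delta$,
\[
f(\bar x)-f(x^*)\le48\,\rho_{n/k}(D_r\zeta)\le48\sqrt k\,\rho_n(D_r\zeta).
\]
\end{theorem}

\begin{theorem}[Convex Case: Bounded Moments]\label{thm:moments}
Let $Q=B_R(0)$ and $n\ge6k$. Consider the convex problems with $\norm{\nabla f}\le G$ on $Q$ that satisfy Assumption~\ref{asm:moments}, and put
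\[
\Phi=\frac{\sigma_\star}{n^{1/p}}+\sqrt{\frac{\tr\Sigma}n}+\norm\Sigma^{1/2}\Big(\frac kn\Big)^{1/p}.
\]
Then
\[
cR\min\{G,\Phi\}\le\Err_{n,\delta}\le C_\alpha R\big(\Phi+G\sqrt{k/n}\big).
\]
Moreover, Algorithm~\ref{alg:main} with Option II, $N=\lfloor n/2\rfloor$ and an ellipsoid of the form \eqref{eq:explicit} satisfies, with probability at least $1-\delta$,
\[
f(\bar x)-f(x^*)\le C_\alpha R\Big(\sigma_\star(k/n)^{1/p}+\big(G+\sqrt{\tr\Sigma}\big)\sqrt{k/n}\Big).
\]
\end{theorem}

\begin{theorem}[Non-Convex Case]\label{thm:nonconvex}
Let $f$ have an $L$-Lipschitz gradient on $\R^d$, let $f(x_1)-\inf f\le\Delta$, and let Assumption~\ref{asm:moments} hold. For every $\eps>0$ there are $m$ and
\[
N\le C\,\cN(\Sigma,\eps)\Big(\frac{L\Delta}{\eps^2}+k^2\Big)
\]
such that the iterates $x_{t+1}=x_t-\frac1{2Lm}\clip_{S(\Sigma,m,\eps)}(g_t)$ satisfy $\frac1N\sum_{t=1}^N\norm{\nabla f(x_t)}\le C_\alpha\eps$ with probability at least $1-\delta$.
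\end{theorem}

\paragraph{Discussion of the results.} The lower bound in Theorem~\ref{thm:envelope} applies to all methods. Hence, at constant confidence, no other clipping set, nonlinearity or robust estimator improves on the ellipsoid by more than a constant factor, for any $P$. The reason is that \eqref{eq:rho} controls both sides. Its optimality conditions bound the bias and the variance of the clipped gradient. Its solution also produces perturbations of $P$ that $n$ samples cannot resolve and that move the mean by the same amount.

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma^{1/2}$. In terms of oracle calls, and up to factors depending on $\alpha$, the condition $R\Phi\le\eps$ of Theorem~\ref{thm:moments} reads
\[
n\ge\sum_{i=1}^d\Big[\Big(\frac{s_iR}\eps\Big)^{p}+\Big(\frac{s_iR}\eps\Big)^2\Big]+\Big(\frac{s_1R}\eps\Big)^p\ln\frac1\delta .
\]
Under Assumption~\ref{asm:moments}, the bound of \citet{liu2025} has $s_1^{p-2}\sum_is_i^2$ in place of $\sum_is_i^p$. By H\"older's inequality the ratio of these quantities lies between $1$ and $d^{1-2/p}=d^{(2-\alpha)/\alpha}$. So the loss in Theorem~\ref{thm:failure} is the largest that tuned norm clipping can suffer in the leading term. It disappears at $\alpha=2$.

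\paragraph{Limitations.} The ellipsoid requires prior information about the noise, which Theorem~\ref{thm:failure} shows to be unavoidable in general. Once $S$ is diagonalized, computing $\clip_S$ takes a change of basis and a scalar root search. We make no efficiency claim for the update rule that attains the exact dependence on $\delta$. We do not prove matching lower bounds for the term $G\sqrt{k/n}$ in Theorem~\ref{thm:moments} or for Theorem~\ref{thm:nonconvex}.

\appendix

\section{Technical Details and Auxiliary Results}

\paragraph{Additional notation.} $\E_t$ denotes expectation conditional on everything before round $t$. We put $\varphi(s)=\min\{s^2,|s|\}$. Then $\varphi(s)\le|s|^\alpha$ and $\varphi(s_1+\dots+s_j)\le j^2\sum_i\varphi(s_i)$.

\paragraph{Auxiliary results.} We use the following standard facts.
\begin{itemize}
\item \emph{Gaussian identities.} If $\theta$ is standard Gaussian and $F$ is a smooth vector-valued map with bounded Jacobian $\nabla F$, then $\E\norm{F-\E F}^2\le\E\norm{\nabla F}_F^2$ (Poincar\'e) and $\E[F\theta^\top]=\E\nabla F$ (Stein).
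\item \emph{Bretagnolle--Huber inequality.} For probability measures $\nu,\nu'$ and an event $A$, we have $\nu(A)+\nu'(A^c)\ge\frac12\exp(-\mathrm{KL}(\nu\|\nu'))$.
\item \emph{Information projection} \citep[Theorems 2.1 and 2.2]{csiszar1975}. Let $\mathcal M$ be a convex set of probability measures, closed in total variation, on which $\mathrm{KL}(\cdot\|\tilde\nu)$ is not identically infinite. This function has a unique minimizer $\nu^+$ on $\mathcal M$, and $\mathrm{KL}(\nu\|\nu^+)\le\mathrm{KL}(\nu\|\tilde\nu)$ for all $\nu\in\mathcal M$.
\end{itemize}
Markov's inequality applied to $1-W$ gives
\begin{equation}\label{eq:markov}
W\le1,\quad \E W\ge-\tfrac18\quad\Longrightarrow\quad\PP\{W\ge-\tfrac12\}\ge\tfrac14 .
\end{equation}

\begin{lemma}[Freedman-type inequality]\label{lem:freedman}
Let $(W_t)$ be adapted with $|W_t|\le b$, and let $\lambda>0$. With probability at least $1-\exp(-\lambda)$, for all $T$,
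\[
\sum_{t\le T}(W_t-\E_tW_t)\le\frac1b\sum_{t\le T}\E_tW_t^2+b\lambda .
\]
\end{lemma}
\begin{proof}
Since $\exp(w)\le1+w+w^2$ on $[-1,1]$, we have $\E_t\exp(W_t/b)\le\exp(\E_tW_t/b+\E_tW_t^2/b^2)$. Apply the maximal inequality to the resulting nonnegative supermartingale.
\end{proof}

\begin{lemma}\label{lem:gaussian}
If $X$ satisfies \eqref{eq:moments}, then $\E\norm{AX}^\alpha\le2(\tr A\Sigma A^\top)^{\alpha/2}$ for every matrix $A$. In particular, $\E\norm X\le2\sqrt{\tr\Sigma}$.
\end{lemma}
\begin{proof}
For an independent standard Gaussian $z$,
\[
\E|z_1|^\alpha\,\E\norm{AX}^\alpha=\E|\ev{A^\top z,X}|^\alpha\le\E(z^\top A\Sigma A^\top z)^{\alpha/2}\le(\tr A\Sigma A^\top)^{\alpha/2},
\]
and $\E|z_1|^\alpha\ge(2/\pi)^{\alpha/2}\ge1/2$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:failure}}\label{app:failure}

\begin{lemma}\label{lem:signs}
Let $D\ne0$ be diagonal, $q\in(0,1]$, $\beta>0$ and $nq\beta^2\le1/64$. For $v\in\{\pm1\}^d$, let $X=bD(\beta v+z)$, where $b\sim\mathrm{Bernoulli}(q)$ and $z\sim N(0,I)$ are independent. Its mean $\mu_v=q\beta Dv$ has norm $q\beta\norm D_F$. For every randomized rule that computes $\hat x\in B_R(0)$ from $n$ independent copies of $X$, there is $v$ such that
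\[
\PP\{\ev{\mu_v,\hat x}\ge-R\norm{\mu_v}/2\}\ge1/4 .
\]
\end{lemma}
\begin{proof}
Draw $v$ uniformly. Reveal all the $b_t$, and reveal $\beta v+z_t$ whenever $b_t=1$. Let $K=\sum_tb_t$, and let $U$ be the sum of the revealed vectors. The posterior mean of $v_i$ is $\bar v_i=\tanh(\beta U_i)$. Since $\tanh$ is odd and $1$-Lipschitz, for an independent standard normal $z'$ we have
\[
\E\bar v_i^2=\E v_i\bar v_i=\E\tanh(\beta^2K+\beta\sqrt K z')\le\beta^2\E K\le1/64 .
\]
Hence $\E\ev{\mu_v,\hat x}=q\beta\,\E\ev{D\bar v,\hat x}\ge-Rq\beta\norm D_F/8$. The same bound holds for some fixed $v$, and \eqref{eq:markov} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
In Lemma~\ref{lem:signs}, take $\beta=d^{1/p-1/2}$, $q=d^{1-2/p}/(64n)$ and $D=q^{-1/\alpha}I$. Then
\[
\norm{\mu_v}=(qd)^{1/p}=\Big(\frac{d^{2/\alpha}}{64n}\Big)^{1/p}\le1 .
\]
Put $L=\norm{\mu_v}/R$, which does not depend on $v$. Problem $v$ has minimizer $x^*=-\mu_v/L$ and oracle $g=Lx+X$, so its noise is $X-\mu_v$. We have
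\[
(\E|\ev{u,X}|^\alpha)^{1/\alpha}=(\E|\ev{u,\beta v+z}|^\alpha)^{1/\alpha}\le(\beta^2\ev{u,v}^2+\norm u^2)^{1/2},
\]
and centering at most doubles this norm. Thus problem $v=\mathbf 1$ satisfies Assumption~\ref{asm:moments} with the stated $\Sigma$.

The term $Lx$ is known, so the output $\hat x$ of any method is a function of $n$ copies of $X$ and the seed. Apply Lemma~\ref{lem:signs} to $R\hat x/\norm{\hat x}$, read as $0$ if $\hat x=0$. For some $v$, with probability at least $1/4$, we get $\ev{x^*,\hat x}\le R\norm{\hat x}/2$. On this event $\norm{\hat x-x^*}^2\ge\norm{\hat x}^2-R\norm{\hat x}+R^2\ge3R^2/4$. Therefore
\[
f(\hat x)-f(x^*)\ge\frac38R\norm{\mu_v}\ge\frac{3R}{64}\Big(\frac{d^{2/\alpha}}n\Big)^{1/p},
\]
which proves the last statement. Problem $v$ is the image of problem $\mathbf 1$ under $\diag(v)$. For a sign-equivariant method the error therefore has the same law for all $v$, so \eqref{eq:failure} holds for $v=\mathbf 1$.
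\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}

\subsection{Technical Lemmas}

Given a random vector $X$, call a vector $H=H(X)$ of any finite dimension \emph{$m$-admissible} if $\norm H\le1$ and $m\,\E HH^\top\preceq I$.

\begin{lemma}[The optimal ellipsoid]\label{lem:ellipsoid}
Let $X$ be integrable and $\rho=\rho_m(X)$. The maximum in \eqref{eq:rho} is attained. For a maximizer $S$, put $Y=\clip_S(X)$ and $Z=X-Y$. Then:
\begin{enumerate}
\item[(a)] $\norm Y\le m\rho$, $\E\norm Y^2\le m\rho^2$, and $\E|\ev{u,Z}|\le\rho\norm u$ for all $u$.
\item[(b)] Every $m$-admissible $H$ has $\norm{\E XH^\top}_F\le\sqrt2\rho$. Some $m$-admissible $H$ of the same dimension as $X$ has $\norm{\E XH^\top}_F\ge\rho$.
\item[(c)] $\rho_m(X)$ is nonincreasing in $m$, and $\sqrt m\,\rho_m(X)$ is nondecreasing in $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $0\le h_S(x)\le2\norm x\sqrt{\tr S}$. So the objective is continuous and tends to $-\infty$ as $\tr S\to\infty$, and a maximizer exists. Note that $h_S(X)=\norm Y^2+2\ev{Y,Z}$. If a random vector $V$ satisfies $Y+V\in\cE_{S'}$, then $h_{S'}(X)\ge h_S(X)+2\ev{Z,V}-\norm V^2$. Optimality of $S$ then gives
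\begin{equation}\label{eq:perturb}
m\,\E\big[2\ev{Z,V}-\norm V^2\big]\le\tr S'-\tr S .
\end{equation}

(a) Take $V=aY$ and $S'=(1+a)^2S$, and let $a\to0$ from both sides. This gives $m\,\E\ev{Y,Z}=\tr S$, and hence
\begin{equation}\label{eq:value}
m^2\rho^2=m\,\E\norm Y^2+\tr S=m\,\E\ev{X,Y}.
\end{equation}
Since $\norm Y^2\le\tr S$, the first two claims follow.

For the third, let $\norm u=1$, $\tau>0$ and $a\in(0,1)$. Take
\[
V=a\tau\operatorname{sign}(\ev{u,Z})\,u,\qquad S'=\frac S{1-a}+a\tau^2uu^\top .
\]
For every $w$, Cauchy--Schwarz gives $\ev{w,Y+V}\le\sqrt{w^\top Sw}+a\tau|\ev{w,u}|\le\sqrt{w^\top S'w}$. So $Y+V\in\cE_{S'}$. Divide \eqref{eq:perturb} by $a$ and let $a\to0$ to get $2m\tau\,\E|\ev{u,Z}|\le\tr S+\tau^2$. Optimizing over $\tau$ gives $m\,\E|\ev{u,Z}|\le\sqrt{\tr S}\le m\rho$.

(b) Let $H$ be admissible and $M=\E XH^\top$. The vector $\frac m2MH$ lies in $\cE_{S'}$ for $S'=\frac{m^2}4MM^\top$. Hence $\E h_{S'}(X)\ge m\norm M_F^2-\frac m4\norm M_F^2$, and $\rho^2\ge\norm M_F^2/2$.

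Conversely, assume $\rho>0$ and let $\widetilde S=S+m\,\E YY^\top$. Put $H=\widetilde S^{-1/2}Y$, using the pseudoinverse. Since $Y\in\cE_S\subseteq\cE_{\widetilde S}$, this $H$ is admissible and $Y=\widetilde S^{1/2}H$. By \eqref{eq:value}, $\tr\widetilde S=m^2\rho^2$ and
\[
m\rho^2=\E\ev{X,\widetilde S^{1/2}H}\le m\rho\,\norm{\E XH^\top}_F .
\]

(c) Both claims are visible from the two forms
\[
\rho_m^2=\max_{S}\Big\{\E\max_{y\in\cE_S}\big(2\ev{X,y}-m\norm y^2\big)-\tr S\Big\},\qquad m\rho_m^2=\max_S\Big\{\E h_S(X)-\frac{\tr S}m\Big\}.
\]
The first follows from \eqref{eq:rho} by replacing $S$ with $m^2S$.
\end{proof}

\begin{lemma}[The explicit ellipsoid]\label{lem:explicit}
Let $X$, not necessarily centered, satisfy \eqref{eq:moments}. Let $m\ge\cN(\Sigma,\eps)$, $S=S(\Sigma,m,\eps)$, $Y=\clip_S(X)$ and $Z=X-Y$. Then
\[
\norm Y\le m\eps,\qquad\E\norm Y^2\le4m\eps^2,\qquad\E|\ev{u,Z}|\le\kappa_\alpha\eps\norm u\quad\text{for all }u,
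\]
where $\kappa_\alpha$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
By scaling, assume $\eps=1$. The first bound follows from $\norm S\le m^2$.

Let $A=S^{1/2-1/p}$. For $y\in\cE_S$, H\"older's inequality in the eigenbasis of $S$ gives
\[
\norm{A^{-1}y}\le\norm{S^{-1/2}y}^{1-2/p}\norm y^{2/p}\le\norm y^{2/p}.
\]
By Young's inequality, $2\ev{x,y}\le2\norm{Ax}\norm y^{2/p}\le2\norm{Ax}^\alpha+\norm y^2$. So $h_S(x)\le2\norm{Ax}^\alpha$. Since $s\mapsto s^{1-2/p}$ is subadditive,
\[
\tr A\Sigma A\le m^{1-2/p}(\tr\Sigma+\tr\Sigma^{p/2})\le m^{2/\alpha}.
\]
Lemma~\ref{lem:gaussian} now gives $\E h_S(X)\le4m$. Put $t=\ev{Y,Z}\ge0$. As $h_S(X)=\norm Y^2+2t$, we obtain $\E\norm Y^2\le4m$ and $\E t\le2m$.

The optimality condition for the projection is $Z=tS^{-1}Y$, that is, $Z=t(S+tI)^{-1}X$. The function $\psi(v)=\exp(v/\alpha)/(1+\exp v)$ is a Schwartz function. So $\psi(v)=\int\hat\psi(\eta)\exp(i\eta v)\,d\eta$ with $\hat\psi$ integrable. For $s,t>0$ we have $t/(s+t)=(t/s)^{1/p}\psi(\ln(t/s))$. Applying this to each eigenvalue of $S$ gives
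\[
|\ev{u,Z}|\le t^{1/p}\int|\hat\psi(\eta)|\,\big|X^\top S^{-1/p-i\eta}u\big|\,d\eta ,
\]
which also holds when $t=0$. The matrices $S$ and $\Sigma$ commute, and $S^{2/p}\succeq m^{2/p}\Sigma$. Hence the real and imaginary parts $w$ of the deterministic vector $S^{-1/p-i\eta}u$ satisfy $w^\top\Sigma w\le m^{-2/p}\norm u^2$. By H\"older's inequality and \eqref{eq:moments},
\[
\E\big[t^{1/p}|\ev{w,X}|\big]\le(2m)^{1/p}m^{-1/p}\norm u\le\sqrt2\norm u .
\]
So we can take $\kappa_\alpha=3\int|\hat\psi|$.
\end{proof}

\subsection{Convex Case: Upper Bounds}

In the next two lemmas $\sum_lR_l^2=1$, so $Q\subseteq B_1(0)$. In round $t\le N$ the method chooses $x_t\in Q$ and receives $y_t$. We assume that, for some $e>0$ and some predictable $\pi_t\ge1/2$,
\begin{equation}\label{eq:bias}
\norm{\E_ty_t-\pi_t\nabla f(x_t)}\le e .
\end{equation}
By convexity and $f(x_t)\ge f(x^*)$, the average $\bar x$ of the $x_t$ satisfies
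\begin{equation}\label{eq:online}
\frac N2\big(f(\bar x)-f(x^*)\big)\le\sum_t\pi_t\ev{\nabla f(x_t),x_t-x^*}\le\sum_t\ev{\E_ty_t,x_t-x^*}+2Ne .
\end{equation}

\begin{lemma}\label{lem:adagrad}
Assume \eqref{eq:bias}, $\norm{y_t}\le Ne/k$ and $\E_t\norm{y_t}^2\le Ne^2/k$. Then the update rule of Algorithm~\ref{alg:main} gives $f(\bar x)-f(x^*)\le24e$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The standard bound for projected gradient descent with nonincreasing stepsizes, applied to block $l$, is
\[
\sum_t\ev{y_t^{(l)},(x_t-x^*)^{(l)}}\le\frac{(2R_l)^2b_{N,l}}{2\sqrt2R_l}+\frac{\sqrt2R_l}2\sum_t\frac{\norm{y_t^{(l)}}^2}{b_{t,l}}\le2\sqrt2R_lb_{N,l}.
\]
Summing over $l$ and using Cauchy--Schwarz gives $\sum_t\ev{y_t,x_t-x^*}\le(8\sum_t\norm{y_t}^2)^{1/2}$.

Apply Lemma~\ref{lem:freedman} twice with $\lambda=2k$. With $W_t=\norm{y_t}^2$ and $b=(Ne/k)^2$, it gives $\sum_t\norm{y_t}^2\le4N^2e^2/k\le2N^2e^2$. With $W_t=-\ev{y_t,x_t-x^*}$ and $b=2Ne/k$, it gives $\sum_t\ev{\E_ty_t-y_t,x_t-x^*}\le6Ne$. So the right side of \eqref{eq:online} is at most $(4+6+2)Ne$ with probability at least $1-2\delta^2\ge1-\delta$.
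\end{proof}

\begin{lemma}\label{lem:weights}
Let $\tau=Ne/k$. Assume \eqref{eq:bias}, $\E_t\norm{y_t}^2\le Ne^2$, and $\E_t\varphi(\ev{u,y_t}/\tau)\le k/N$ for all $u\in Q$. Then there is an update rule with $f(\bar x)-f(x^*)\le108e$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of laws of $u+z/\sqrt k$, where $u$ is a random point of $Q$ and $z\sim N(0,I)$ is independent. This set is convex. It is compact in total variation, by weak compactness of the laws on $Q$ and Scheff\'e's lemma. For every $\nu\in\mathcal M$,
\begin{equation}\label{eq:smoothed}
\int\E_t\varphi(\ev{w,y_t}/\tau)\,d\nu(w)\le\frac{4k}N+\frac{4Ne^2}{k\tau^2}=\frac{8k}N .
\end{equation}
Let $\ell_t(w)$ be $\ev{w,y_t}/\tau$ truncated to $[-1,1]$. Both $\ell_t(w)^2$ and $|\ell_t(w)-\ev{w,y_t}/\tau|$ are at most $\varphi(\ev{w,y_t}/\tau)$.

Start from $\nu_1=N(0,I/k)$. Let $x_t\in Q$ be the mean of $\nu_t$. Let $\nu_{t+1}$ be the information projection onto $\mathcal M$ of the probability measure proportional to $\exp(-\ell_t)\nu_t$. Write $\nu[\cdot]$ for integration, and put $\nu^*=N(x^*,I/k)\in\mathcal M$. Then
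\[
\mathrm{KL}(\nu^*\|\nu_{t+1})-\mathrm{KL}(\nu^*\|\nu_t)\le\nu^*[\ell_t]+\ln\nu_t[\exp(-\ell_t)]\le\nu^*[\ell_t]-\nu_t[\ell_t]+\nu_t[\ell_t^2]=:W_t .
\]
Since $\mathrm{KL}(\nu^*\|\nu_1)\le k/2$, we get $\sum_tW_t\ge-k/2$. Also $|W_t|\le3$, and \eqref{eq:smoothed} gives
\[
\E_tW_t^2\le3\,\E_t\big(\nu^*[\ell_t^2]+2\nu_t[\ell_t^2]\big)\le\frac{72k}N,\qquad
\frac{\ev{\E_ty_t,x_t-x^*}}\tau\le-\E_tW_t+\frac{24k}N .
\]
By Lemma~\ref{lem:freedman} with $b=3$ and $\lambda=k$, we have $-\sum_t\E_tW_t\le k/2+24k+3k$ with probability at least $1-\delta$. On this event $\sum_t\ev{\E_ty_t,x_t-x^*}\le52k\tau=52Ne$. Now apply \eqref{eq:online}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:envelope}]
Fix $r$ and change variables by $x\mapsto D_r^{-1}x$ and $g\mapsto D_rg$. The radii become $r_l$. The update rule of Algorithm~\ref{alg:main} and the value $\omega=\omega_{n/k}^Q$ are unchanged. So we may assume $\sum_lR_l^2=1$ and $D_r=I$. The case $\zeta=0$ is trivial. Take $N=n$, $\pi_t=1$ and $y_t=\clip_S(g_t)$. Assumption~\ref{asm:envelope} gives $\E_tF(g_t)\le2\E F(\zeta)$ for every $F\ge0$.

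If $S$ is optimal for $m=n/k$, then Lemma~\ref{lem:ellipsoid}(a) verifies the conditions of Lemma~\ref{lem:adagrad} with $e=2\rho_{n/k}(\zeta)$. Together with Lemma~\ref{lem:ellipsoid}(c), this proves the claim about Algorithm~\ref{alg:main}.

Now let $S$ be optimal for $m=n$, and put $\rho=\rho_n(\zeta)$ and $e=9(\rho+\omega)$. The first two conditions of Lemma~\ref{lem:weights} follow from Lemma~\ref{lem:ellipsoid}(a). For the third, fix $u\in Q$. Lemma~\ref{lem:ellipsoid}(a) in dimension one gives $\ev{u,\zeta}=Y_u+Z_u$ with $\E Y_u^2\le n\omega^2/k$ and $\E|Z_u|\le\omega$. With $Z=\zeta-\clip_S(\zeta)$, we have $\ev{u,\clip_S(\zeta)}=Y_u+(Z_u-\ev{u,Z})$. Hence
\[
\E_t\varphi\Big(\frac{\ev{u,y_t}}\tau\Big)\le8\Big(\frac{n\omega^2}{k\tau^2}+\frac{\omega+\rho}\tau\Big)\le\frac{8k}n\Big(\frac1{81}+\frac19\Big)\le\frac kn .
\]
Lemma~\ref{lem:weights} gives $\Err_{n,\delta}\le972(\rho+\omega)$. It remains to take the infimum over $r$.
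\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:moments}]
By scaling, assume $R=1$. Let $N=\lfloor n/2\rfloor$, so that $N\ge n/3\ge2k$. For $m\ge2$, use Option II with
\[
\Gamma=G+4\sqrt{\tr\Sigma},\qquad\eps_m=4\Big(\sqrt{\frac{\tr\Sigma}m}+\frac{\sigma_\star}{m^{1/p}}\Big),\qquad S=S(4\Sigma,m,\eps_m).
\]
Then $\cN(4\Sigma,\eps_m)\le1+m/4+m/4\le m$. Conditionally on the past, $X=g_t-g_t'$ satisfies \eqref{eq:moments} with $4\Sigma$. So Lemma~\ref{lem:explicit} applies to $Y=\clip_S(X)$ and $Z=X-Y$.

Let $a_t=\mathbb I\{\norm{g_t'}\le\Gamma\}$. By Lemma~\ref{lem:gaussian} and Markov's inequality, $\pi_t:=\E_ta_t\ge1/2$. We have $y_t=a_t(g_t'+Y)=a_t(g_t-Z)$. Since $a_t$ is determined before $g_t$ is drawn, $\E_t[a_tg_t]=\pi_t\nabla f(x_t)$. Therefore
\[
\norm{\E_ty_t-\pi_t\nabla f(x_t)}\le\kappa_\alpha\eps_m,\qquad\norm{y_t}\le\Gamma+m\eps_m,\qquad\E_t\norm{y_t}^2\le2\Gamma^2+8m\eps_m^2 .
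\]
For $m=N/k$, Lemma~\ref{lem:adagrad} applies with $e=C_\alpha(\eps_m+\Gamma/\sqrt m)$. This proves the claim about Algorithm~\ref{alg:main}.

For the minimax bound take $m=N$ and $e=C_\alpha(\Phi+G\sqrt{k/n})$. For $\norm u\le1$, the decomposition $y_t=a_t(\nabla f(x_t)+\xi_t-Z)$ gives
\[
\E_t\varphi\Big(\frac{\ev{u,y_t}}\tau\Big)\le9\Big(\frac{G^2}{\tau^2}+\frac{\norm\Sigma^{\alpha/2}}{\tau^\alpha}+\frac{\kappa_\alpha\eps_N}\tau\Big),\qquad\tau=\frac{Ne}k .
\]
If $C_\alpha$ is large enough, each term in the parentheses is at most $k/(27N)$, and the other two conditions of Lemma~\ref{lem:weights} hold as well.
\end{proof}

\subsection{Convex Case: Lower Bounds}

Let $P$ be symmetric and let $w:\R^d\to[-\frac12,\frac12]$ be odd. Then $P_w=(1+w)P$ is a probability measure with $P_w\le2P$, and its mean is $\mu=\E[\zeta w(\zeta)]$. \emph{Problem $w$} has objective $f(x)=\ev{\mu,x}$ and i.i.d.\ oracle answers drawn from $P_w$. The error of a point $\hat x\in Q$ is $\norm\mu_*+\ev{\mu,\hat x}$.

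\begin{lemma}\label{lem:lower}
For every method making $n$ calls, there is a problem $w$ with $2^{-13}\rho_n^Q\le\norm\mu_*\le23\rho_n^Q$ on which the error is at least $\norm\mu_*/2$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Rescale the blocks so that all $R_l=1$. Assume $\rho_n^Q>0$, since otherwise $w=0$ works. Put $m=2^{14}n$.

\textbf{Step 1: duality.} Let $\mathcal K\subset\R^J$ be the closure of the set of vectors $(\norm{\E\zeta^{(l)}H^\top}_F^2)_l$, where $H=H(\zeta)$ is $m$-admissible. It is compact. It is also convex, because the concatenation $(\sqrt aH,\sqrt{1-a}H')$ of admissible vectors is admissible for $a\in[0,1]$. Let $\Lambda=\max_{K\in\mathcal K}\sum_l\sqrt{K_l}$. The function $\sum_lK_l/r_l^2$ is linear in $K$ and convex in $(r_l^2)_l$. By Sion's minimax theorem,
\[
\Lambda^2=\max_{K\in\mathcal K}\inf_r\sum_l\frac{K_l}{r_l^2}=\inf_r\max_{K\in\mathcal K}\sum_l\frac{K_l}{r_l^2}=\inf_r\sup_H\norm{\E D_r\zeta H^\top}_F^2 .
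\]
Lemma~\ref{lem:ellipsoid}(b) gives $\rho_m^Q\le\Lambda\le\sqrt2\rho_m^Q$. By part (c),
\begin{equation}\label{eq:Lambda}
2^{-7}\rho_n^Q\le\Lambda\le\sqrt2\rho_n^Q .
\end{equation}
Choose an admissible $H$ such that the matrices $M_l=\E\zeta^{(l)}H^\top$ satisfy $\sum_l\norm{M_l}_F\ge0.9\Lambda$. Replacing $H$ by its odd part keeps it admissible and does not change the $M_l$. So assume that $H$ is odd.

\textbf{Step 2: a random problem with a large gradient.} For a standard Gaussian $\theta$ of the same dimension as $H$, let
\[
w_\theta(x)=\tfrac12\chi(x)\sin\ev{\theta,H(x)},\qquad\chi(x)=\exp\big((\norm{H(x)}^2-1)/2\big)\le1 .
\]
The function $w_\theta$ is odd in $x$, and the mean $\mu_\theta$ of $P_{w_\theta}$ is odd in $\theta$. Its Jacobian is $\nabla\mu_\theta=\frac12\E_\zeta[\zeta H_\theta^\top]$, where $H_\theta=\chi\cos(\ev{\theta,H})H$ is admissible. Put $v_l=(\E\norm{\mu_\theta^{(l)}}^2)^{1/2}$. By the Poincar\'e inequality and convexity of $\mathcal K$, there is $K\in\mathcal K$ with $v_l^2\le K_l/4$ for all $l$. Hence
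\begin{equation}\label{eq:second}
(\E\norm{\mu_\theta}_*^2)^{1/2}\le\sum_lv_l\le\Lambda/2 .
\end{equation}

Since $\E_\theta\cos\ev{\theta,H}=\exp(-\norm H^2/2)$, we have $\E\nabla\mu_\theta^{(l)}=\frac12\exp(-\frac12)M_l$. Let $U_l=M_l/\norm{M_l}_F$, with $U_l=0$ if $M_l=0$. By Stein's identity,
\[
\sum_l\E\ev{\mu_\theta^{(l)},U_l\theta}=\tfrac12\exp(-\tfrac12)\sum_l\norm{M_l}_F\ge\Lambda/4 .
\]
Use $s\le2+s^2/8$ with $s=\norm{U_l\theta}$, and $\E\norm{U_l\theta}^4\le3$. This gives
\[
\frac\Lambda4\le2\,\E\norm{\mu_\theta}_*+\frac{\sqrt3}8\sum_lv_l ,
\]
so $\E\norm{\mu_\theta}_*\ge\Lambda/16$. Let $\mathcal A=\{\theta:\Lambda/64\le\norm{\mu_\theta}_*\le16\Lambda\}$, which is a symmetric set. By \eqref{eq:second},
\begin{equation}\label{eq:large}
\E\big[\norm{\mu_\theta}_*\mathbb I_{\mathcal A}\big]\ge\frac\Lambda{16}-\frac\Lambda{64}-\frac{\Lambda^2/4}{16\Lambda}=\frac\Lambda{32}.
\end{equation}

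\textbf{Step 3: the output barely depends on $\theta$.} Let $V(\theta)$ be the expected output on problem $w_\theta$. The score $s=\sum_{t\le n}\nabla_\theta\ln(1+w_\theta(g_t))$ has mean zero and covariance
\[
n\int\frac{\nabla_\theta w_\theta\,\nabla_\theta w_\theta^\top}{1+w_\theta}\,dP\preceq\frac n2\,\E HH^\top\preceq2^{-14}I .
\]
For each coordinate $i$ we have $\nabla V_i=\E[\hat x_is\mid\theta]$, so $\norm{\nabla V_i}^2\le2^{-14}\E[\hat x_i^2\mid\theta]$. Summing over a block gives $\norm{\nabla V^{(l)}}_F^2\le2^{-14}$. By the Poincar\'e inequality, $\E\norm{V^{(l)}-\E V^{(l)}}^2\le2^{-14}$.

The vector $\mu_\theta\mathbb I_{\mathcal A}$ is odd in $\theta$, so it has mean zero. By \eqref{eq:second} and \eqref{eq:large},
\[
\E\big[\ev{\mu_\theta,V}\mathbb I_{\mathcal A}\big]=\E\big[\ev{\mu_\theta,V-\E V}\mathbb I_{\mathcal A}\big]\ge-2^{-7}\sum_lv_l\ge-\frac\Lambda{256}\ge-\frac18\E\big[\norm{\mu_\theta}_*\mathbb I_{\mathcal A}\big].
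\]
So some $\theta\in\mathcal A$ has $\ev{\mu_\theta,V(\theta)}\ge-\norm{\mu_\theta}_*/8$. For this $\theta$, apply \eqref{eq:markov} to $\ev{\mu_\theta,\hat x}/\norm{\mu_\theta}_*$. The bounds on $\norm{\mu_\theta}_*$ follow from \eqref{eq:Lambda}.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $H=H(\zeta)$ be scalar, odd and $(n/k)$-admissible, and let $\mu=\frac14\E[\zeta H]$. On one of the two problems $w=\pm H/4$, the error of any given method making $n$ calls is at least $\norm\mu_*$ with probability greater than $\delta$.
\end{lemma}
\begin{proof}
The two laws $P_\pm$ have means $\pm\mu$. Bounding relative entropy by the $\chi^2$-divergence,
\[
\mathrm{KL}(P_+\|P_-)\le\int\frac{H^2/4}{1-H/4}\,dP\le\frac k{3n}.
\]
The error is at least $\norm\mu_*$ on the event $\{\ev{\mu,\hat x}\ge0\}$ in the first problem, and on its complement in the second. By the Bretagnolle--Huber inequality, one of these two probabilities is at least $\frac14\exp(-k/3)=\delta^{1/3}/4$. This exceeds $\delta$ because $\delta\le1/10$.
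\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:envelope}]
Lemma~\ref{lem:lower} gives $\Err_{n,\delta}\ge2^{-14}\rho_n^Q$. For $x\in Q$, Lemma~\ref{lem:ellipsoid}(b) gives a scalar $(n/k)$-admissible $H$ with $|\E\ev{x,\zeta}H|\ge\rho_{n/k}(\ev{x,\zeta})$. Applying Lemma~\ref{lem:twopoint} to its odd part and taking the supremum over $x$ gives $\Err_{n,\delta}\ge\omega_{n/k}^Q/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:moments}]
Rotate so that $\Sigma=\diag(s_1^2,\dots,s_d^2)$ with $s_1\ge\dots\ge s_d$. We construct three families of linear problems. Within each family, the norms $\norm\mu$ agree up to an absolute factor. If some of them exceed $G$, we multiply all oracle answers in the family by the largest common factor that makes them at most $G$. This preserves \eqref{eq:moments} and accounts for the minimum with $G$ in the statement.

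An odd $w$ does not change $\E|\ev{u,g}|^\alpha$, and centering at most doubles an $L_\alpha$-norm. Hence every problem $w$ satisfies Assumption~\ref{asm:moments} whenever $2\zeta$ satisfies \eqref{eq:moments}.

\textbf{The confidence term.} Let $\zeta$ lie on the first coordinate axis. Let it take each of the values $\pm\frac12s_1(n/k)^{1/\alpha}$ with probability $k/(2n)$, and the value $0$ otherwise. Then $2\zeta$ satisfies \eqref{eq:moments}. Lemma~\ref{lem:twopoint} with $H=\operatorname{sign}\zeta_1$ gives error $R\norm\mu=\frac R8s_1(k/n)^{1/p}$.

\textbf{The trace term.} Use Lemma~\ref{lem:signs} with $D=\Sigma^{1/2}$, $q=1$ and $\beta=1/(8\sqrt n)$, for the objective $\ev{\mu_v,x}$ and oracle answers $X$. The noise is $N(0,\Sigma)$, which satisfies \eqref{eq:moments}. The error is at least $\frac R{16}\sqrt{\tr\Sigma/n}$ with probability at least $1/4$.

\textbf{The Schatten term.} For $j\in\mathbb Z$, let $I_j=\{i\le\min(n,d):2^j\le s_i<2^{j+1}\}$ and $d_j=|I_j|$. Discard the empty groups, and put
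\[
e=\Big(\frac1n\sum_jd_j2^{jp}\Big)^{1/p},\qquad c_j=\frac{d_j2^{jp}}{ne^p},\qquad a_j=\frac{ne\sqrt{c_j}}{d_j}.
\]
Then $\sum_jc_j=1$ and $\sum_jd_j\le n$. With probability $d_j/n$, let $2\zeta=a_jU_j$ and $H=U_j/\sqrt{d_j}$, where $U_j$ is a uniform sign vector supported on $I_j$. With the remaining probability, let $\zeta=H=0$.

Using $p(\alpha-1)=\alpha$ and H\"older's inequality,
\[
\E|\ev{u,2\zeta}|^\alpha\le\sum_j\frac{d_j}na_j^\alpha\norm{u_{I_j}}^\alpha=\sum_jc_j^{1-\alpha/2}\big(2^j\norm{u_{I_j}}\big)^\alpha\le(u^\top\Sigma u)^{\alpha/2}.
\]
The vector $H$ is $n$-admissible, and $\norm{\E[2\zeta H^\top]}_F^2=\sum_jd_j^2a_j^2/n^2=e^2$. So $\rho_n(\zeta)\ge e/(2\sqrt2)$ by Lemma~\ref{lem:ellipsoid}(b), and Lemma~\ref{lem:lower} gives error $cRe$.

Finally, $\sum_{i\le n}s_i^p\le n(2e)^p$. For $i>n$ we have $s_i^2\le\tr\Sigma/n$, so $\sum_{i>n}s_i^p\le n(\tr\Sigma/n)^{p/2}$. Thus $\sigma_\star n^{-1/p}\le2e+\sqrt{\tr\Sigma/n}$, and the three families together give the claim.
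\end{proof}

\subsection{Non-Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Set $A=4\kappa_\alpha+8$, $m=4A^2\cN(\Sigma,\eps)$ and $\gamma=1/(2Lm)$, and put
\[
\Delta'=\Delta+\frac{676k^2\eps^2}L,\qquad G=2\sqrt{L\Delta'}\ge\eps,\qquad N=\Big\lfloor\frac{mL\Delta'}{(A^2+1)\eps^2}\Big\rfloor\ge1 .
\]
This $N$ satisfies the stated bound.

\textbf{One step.} Write $\mu_t=\nabla f(x_t)$, $Y_t=\clip_S(\xi_t)$ and $U_t=\clip_S(\mu_t+\xi_t)-Y_t$. Projections are firmly nonexpansive, so $\ev{\mu_t,U_t}\ge\norm{U_t}^2$.

The ellipsoid contains the ball of radius $\lambda=\sqrt m\,\eps$, and $\lambda/2\ge\max\{A\eps,8\sqrt{\tr\Sigma}\}$. By Lemma~\ref{lem:gaussian}, the event $\Omega_t=\{\norm{\xi_t}\le\lambda/2\}$ has conditional probability at least $1/2$. On this event, $\xi_t+s\mu_t\in\cE_S$ for $0\le s\le\min\{1,A\eps/\norm{\mu_t}\}$. The map $s\mapsto\ev{\mu_t,\clip_S(\xi_t+s\mu_t)}$ is nondecreasing. Therefore
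\[
\ev{\mu_t,U_t}\ge q_t\mathbb I_{\Omega_t},\qquad q_t:=\norm{\mu_t}\min\{\norm{\mu_t},A\eps\}\ge A\eps\norm{\mu_t}-A^2\eps^2 .
\]
By smoothness and $L\gamma\le1/2$,
\[
f(x_{t+1})-f(x_t)\le-\gamma\ev{\mu_t,U_t+Y_t}+L\gamma^2\big(\norm{U_t}^2+\norm{Y_t}^2\big)\le\gamma W_t,
\]
where $W_t=-\frac12q_t\mathbb I_{\Omega_t}-\ev{\mu_t,Y_t}+\norm{Y_t}^2/(2m)$. Since $\E_t\xi_t=0$, Lemma~\ref{lem:explicit} gives $\norm{\E_tY_t}\le\kappa_\alpha\eps$, and
\[
\E_tW_t\le-\tfrac14q_t+\kappa_\alpha\eps\norm{\mu_t}+2\eps^2\le-2\eps\norm{\mu_t}+A^2\eps^2 .
\]

\textbf{Concentration.} Call round $t$ \emph{good} if $f(x_t)-\inf f\le2\Delta'$. In a good round, $\norm{\mu_t}\le G$. Lemma~\ref{lem:explicit} and $A^2\le m/4$ then give
\[
|W_t|\le2mG\eps,\qquad\E_tW_t^2\le13m\eps^2\norm{\mu_t}^2+3m\eps^4 .
\]
With $b=13mG\eps$, this yields $\E_tW_t^2/b\le\eps\norm{\mu_t}+\eps^2$. Apply Lemma~\ref{lem:freedman} to $W_t\,\mathbb I\{t\text{ is good}\}$ at confidence level $\delta$. With probability at least $1-\delta$, for every $T\le N$ such that rounds $1,\dots,T$ are good,
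\[
f(x_{T+1})-\inf f+\gamma\eps\sum_{t\le T}\norm{\mu_t}\le\Delta+\gamma(A^2+1)\eps^2N+\gamma bk\le\Delta+\frac{\Delta'}2+\frac{\Delta'}2\le2\Delta' .
\]
Round $1$ is good, so by induction all rounds up to $N$ are good on this event. Hence
\[
\frac1N\sum_{t\le N}\norm{\mu_t}\le\frac{2\Delta'}{\gamma\eps N}\le8(A^2+1)\eps .\qedhere
\]
\end{proof}

\end{document}
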